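# A short regret proof for differentially private multi-agent bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tossou and Dimitrakakis (2015) state an $O(M^2\log^{2.25}T)$ regret bound for $M$ players who share a bandit by time division and rank its arms by private upper confidence bounds. We give a short, elementary proof of this rate and sharpen its dependence on the horizon to $\log T\,(\log\log T)^{3/2}$. The proof follows one player and compares each index with the true means. The printed theorem is false without three corrections, and we give a counterexample for each. We prove the corrected theorem for every horizon and recover the printed inequality, with its exact constants, for all large horizons.

## 1. Introduction

In a stochastic bandit with $N$ arms, arm $a$ produces independent draws in $\{0,1\}$ with unknown mean $\mu_a$. In the distributed version of Liu and Zhao (2010), each of $M\le N$ players pulls one arm per round and observes its draw, whether or not there is a collision. A player who is alone on an arm earns the draw. When players collide, either one of them earns it or none does. We cover both collision models.

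Number the arms by decreasing mean and write $\Delta_{ja}=\mu_j-\mu_a$. The regret after $T\ge2$ rounds is
$$R_T=T\sum_{q=1}^M\mu_q-\mathbb E[\text{total reward earned}].$$
The main result of Tossou and Dimitrakakis (2015), henceforth TD, is their Theorem 6. It asserts that their $\epsilon$-differentially private algorithm `UCB-Private-Bound` satisfies
$$R_T\le M\sum_{q=1}^M\sum_{j=1}^q\sum_{a:\mu_a<\mu_j}\mu_q\,\tau(\Delta_{ja}),\tag{1}$$
where, for any $\lambda_0\in(0,1)$,
$$\tau(d)=1+\frac1M\max\left\{\Big(\frac{8\log T}{\lambda_0\epsilon d}\Big)^{9/4},\ \frac{8\log T}{\lambda_0^2d^2}\right\}+\frac{2\pi^2}{3M^2}.\tag{2}$$
They summarise this as $O(M^2\log^{2.25}T)$.

The statement needs three corrections.

1. The best $M$ means must be distinct. Like Liu and Zhao, we assume $\mu_1>\dots>\mu_M\ge\mu_{M+1}\ge\dots\ge\mu_N$.
2. The privacy bonus must bound the noise. TD's proof uses such a bound, with an unspecified constant, but the bonus in their pseudocode vanishes for an arm pulled once. We replace $\log n$ by $3\log 2n$ in that bonus and leave the algorithm otherwise unchanged.
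3. The factor $1/M$ in (2) cannot hold at every horizon. We prove (1) for all $T$ with that factor replaced by a constant that depends only on $\epsilon$ and is absolute for $\epsilon\le1$. For $T\ge T_0(M,\epsilon)$ we prove (1) and (2) as printed.

The idea is to cut time whenever an index crosses one of the best means or an under-sampled arm is pulled. There are few cuts, and between two cuts a player makes $O(1)$ mistakes about any given arm in expectation. This replaces TD's mini-sequences, double induction over players, triple sum over times and sample sizes, and approximation of the Lambert function. The only result we import is Hoeffding's inequality.

Section 2 reviews earlier work. Section 3 gives the algorithm and the results, Section 4 the counterexamples, and Section 5 some open questions. Appendix A contains the full regret proof.

## 2. Related work

Time division is due to Liu and Zhao (2010), whose bounds already have the shape of (1). The UCB index, and the argument that an arm can be overestimated only while it has few samples, come from Auer et al. (2002). We convert mistakes into regret as Gai and Krishnamachari (2011) do, charging $\mu_q$ when the player assigned to arm $q$ misses it or another player takes it.

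These multi-player analyses concern different selection rules. Liu and Zhao exclude arms already used in the current cycle, and Gai and Krishnamachari also consult lower confidence bounds. Wei and Srivastava (2018) fix the selection for a whole cycle. Under TD's rule, by contrast, an arm can be pulled at rank $s$, slip to rank $s+1$, and be pulled again. TD's Lemma 4 counts only pulls of arms worse than the target, and the proof of their Lemma 5 does not account for these repeats. Our Lemma 6 does. We know of no other proof for TD's multi-player algorithm.

We use the standard notion of privacy (Dwork and Roth, 2014).

**Definition 1** *A player is $\epsilon$-differentially private ($\epsilon$-DP) if changing one entry of its observation stream changes the probability of any action sequence by a factor of at most $e^\epsilon$.*

Private counters were introduced by Dwork et al. (2010) and Chan et al. (2010), and applied to stochastic bandits by Mishra and Thakurta (2014). Our privacy and noise calculations follow Chan et al. In their later single-player work, Tossou and Dimitrakakis (2016) use a bonus that is positive after one pull. Hu et al. (2021) report problems in that later analysis and obtain optimal single-player rates with other algorithms.

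**Fact 1 (Hoeffding, 1963)** *If $Y$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then $\mathbb P(|Y-\mu|\ge y)\le2e^{-2ny^2}$ for all $y>0$.*

## 3. Private distributed multi-armed bandits

### 3.1 The time division algorithm

Each player keeps one hybrid counter (Chan et al., 2010) per arm. After $n$ pulls of arm $a$, the counter reports
$$S_a(n)=(\text{sum of the }n\text{ observations})+W_a(n),$$
where $W_a(0)=0$ and $W_a(n)=W_a(n^-)+Z_a(n)$. The $Z_a(n)$ are independent centred Laplace variables, specified as follows.

- If $n$ is a power of two, then $n^-=\lfloor n/2\rfloor$ and the scale is $2/\epsilon$.
- Otherwise $n^-$ is $n$ with its lowest nonzero binary digit cleared, and the scale is $2\lfloor\log_2n\rfloor/\epsilon$.

Let $n_a(t)$ count the player's pulls of $a$ before round $t$. With $n=n_a(t)$, the index of $a$ is
$$U_a(t)=\frac{S_a(n)}n+w(t,n),\qquad w(t,n)=\sqrt{\frac{2\log t}n}+\frac{4\ell(n)\log t}{\epsilon n},$$
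where $\ell(n)=(3\log2n)^{3/2}$.

> **Algorithm 1** (`UCB-Private-Bound`, player $i$)
>
> In rounds $t\le N$, pull arm $(i+t)\bmod N$ in a labelling common to all players.
>
> In rounds $t>N$, set the *target* to $s=((t+i-2)\bmod M)+1$ and pull the arm with the $s$-th largest index.
>
> Give each observation to the counter of the pulled arm.

Thus each player's target cycles through $1,\dots,M$, and the targets in any round are distinct.

### 3.2 Privacy and regret

We include TD's privacy guarantees for completeness.

**Theorem 2** *Each player running Algorithm 1 is $\epsilon$-DP.*

**Proof** Fix an action sequence. It splits the observations into one stream per arm, and it is produced exactly when the counter outputs on these streams lie in a fixed set. The outputs are determined by the noisy block sums $S_a(n)-S_a(n^-)$. An observation lies in one block of noise scale $2/\epsilon$ and, if its position is in $(2^k,2^{k+1})$, in at most $k$ further blocks, each of scale $2k/\epsilon$. Changing it multiplies the joint density of the block sums by at most $e^{\epsilon/2+\epsilon/2}$. ■

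**Corollary 3** *The joint actions are $M\epsilon$-DP when one observation of every player may change.*

**Proof** Given the streams, the players act independently, so the factors multiply. ■

We turn to regret. If all means are equal, then $M=1$ and $R_T=0$, so we exclude that case. Let $\Delta$ be the least positive $\Delta_{ja}$ with $j\le M$. For $0<d\le1$, let $L(d)$ be the least integer $L\ge2^{\epsilon+8}$ such that $2w(T,n)<d$ for all $n>L$.

Fix one player. A round $t\in(N,T]$ is *accurate* if, for every arm $a$ and $n=n_a(t)$, the sample mean is within $\sqrt{2\log t/n}$ of $\mu_a$ and $|W_a(n)|\le4\ell(n)\log t/\epsilon$. In such a round,
$$U_a(t)\ge\mu_a,\qquad\text{and}\qquad U_a(t)<\mu_a+d\quad\text{if }n_a(t)>L(d).\tag{3}$$

**Lemma 4** *The expected number of inaccurate rounds is at most $3/N$.*

Now fix $q\le M$ as well. A round $t>N$ is a *$q$-error* if exactly one of the following holds: the target is $q$; the pulled arm has mean $\mu_q$.

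The *level* of arm $a$ in round $t$ is the least $j\le q$ with $U_a(t)\ge\mu_j$, or $q+1$ if there is none. A *pair* is any $(j,a)$ with $j\le q$ and $\mu_a<\mu_j$. Put
$$K_q=\min\Big\{\sum_{\text{pairs }(j,a)}L(\Delta_{ja}),\ \ NL(\Delta)\Big\}.$$
A round in $(N,T]$ is a *cut* in any of three cases:

- **(C1)** It is inaccurate.
- **(C2)** The arm to be pulled is one of the two arms of a pair $(j,a)$ and has at most $L(\Delta_{ja})$ earlier pulls.
- **(C3)** It is the first accurate round, or it is accurate and some level differs from that in the previous accurate round.

A *stretch* is a maximal run of rounds in $(N,T]$ that are not cuts.

**Lemma 5** *The expected number of cuts is at most $5K_q$.*

**Proof** [Sketch] By (3), a pair can have $U_a\ge\mu_j$ only while $n_a\le L(\Delta_{ja})$. Between pulls an index only rises, so it crosses $\mu_j$ few times. See Appendix A.2. ■

**Lemma 6** *Given the history at the start of a stretch, the expected number of $q$-errors in it is at most $1292$.*

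**Proof** [Sketch] With the levels fixed, errors can continue only if one arm keeps slipping a rank just after being pulled. Every four pulls, fresh noise has a constant chance of stopping this. See Appendix A.3. ■

**Theorem 7** *For every $\epsilon>0$ and $T\ge2$, under either collision model, Algorithm 1 satisfies*
$$R_T\le6500\,M\sum_{q=1}^M\mu_qK_q.\tag{4}$$
*Moreover, with $x=\log T/(\epsilon d)$ and an absolute implied constant,*
$$L(d)=O\Big(2^\epsilon+\frac{\log T}{d^2}+x\log^{3/2}(2+x)\Big).\tag{5}$$

For a fixed instance this gives $R_T=O(\log T\,(\log\log T)^{3/2})$. It also gives TD's bounds.

**Corollary 8** *(a) For all $T\ge2$, inequality (1) holds with the factor $1/M$ in (2) replaced by $C_\epsilon$, and*
$$R_T\le C_\epsilon M^2N\Big(\frac{\log T}{\epsilon\Delta}\Big)^{2.25}.$$
*Here $C_\epsilon$ depends only on $\epsilon$ and can be taken absolute for $\epsilon\le1$.*

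*(b) There is a $T_0(M,\epsilon)$, independent of $N$, $\lambda_0$ and the means, such that (1) and (2) hold as printed for $T\ge T_0$.*

**Proof** We have $x\ge\log T/\epsilon$ and $\log T/d^2=\epsilon^2x^2/\log T$. By (5), the ratio $L(d)/x^{9/4}$ is therefore bounded in terms of $\epsilon$ alone, and by an absolute constant if $\epsilon\le1$. It also tends to zero as $T\to\infty$, uniformly in $d$. Substitute into (4), using each term of the minimum $K_q$ in turn. ■

## 4. Counterexamples to the printed statement

Each example shows that one correction is needed even when the other two are made. None is used in the proof of Theorem 7. TD allow an exceptional event of probability $T^{-4}$, which changes the regret by $O(MT^{-3})$ and does not affect the examples.

**Tied means.** Take $N=M=2$ and $\mu_1=\mu_2=1$. The observations are constant, so the players act independently. By symmetry, each chooses either arm with probability $1/2$ in every round $t>2$. Hence $R_T\ge(T-2)/2$, while the sum in (1) is empty.

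**The printed bonus.** Take $\ell(n)=\log^{3/2}n$, one player, and two arms with means $1$ and $0$. Since $\sum_n\mathbb E[W_2(n)^2]/n^2<\infty$, there is a constant $c$ such that, with probability at least $1/2$, $U_2(t)\ge-c$ for all $t$. Independently,
$$Z_1(1)<-1-c-\sqrt{2\log T}$$
with probability $\frac12\exp\big(-\epsilon(1+c+\sqrt{2\log T})/2\big)=T^{-o(1)}$. As $\ell(1)=0$, on these two events arm 1 is pulled only once by time $T$. Thus $R_T\ge T^{1-o(1)}$.

**The factor $1/M$.** Let $M\to\infty$ with $\epsilon=1$, $\lambda_0=1/2$, $N=M+1$ and $T=M^{10}$. Take
$$\mu_j=1-\frac j{2M}\quad(j<M),\qquad\mu_M=M^{-7/2},\qquad\mu_N=0.$$
Here $M\tau(d)=O\big(M+(\log M/d)^{9/4}\big)$. For $j<M$ and $a>j$ we have $\Delta_{ja}\ge(a-j)/(4M)$, so these terms contribute $O(M^{17/4}\log^{9/4}M)$ to (1). The remaining term contributes $O(M^{35/8}\log^{9/4}M)$. The right side of (1) is thus $o(M^{9/2})$.

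Fix a player. By Lemmas 5 and 6, it makes $O(M^7\log M)$ expected $M$-errors, while about $M^9$ rounds have target $M$. By Lemma 4 and Markov's inequality, with probability $1-o(1)$ every round is accurate and the player at some time pulls arm $M$ at target $M$ with $n_M>L(\mu_M)$. In that round $U_M<2\mu_M<1/2\le U_j$ for all $j<M$, so arm $N$ ranks last. Accuracy gives
$$\sqrt{2/n_N}\le U_N\le U_M<2\mu_M,$$
and so $n_N>1/(2\mu_M^2)$. If $k$ players pull arm $N$ in a round, at least $k$ of the best $M$ arms go unused, at a cost of at least $k\mu_M$. Summing over players gives $R_T\ge(\frac12-o(1))M^{9/2}$. Hence (1) fails by an unbounded factor.

## 5. Conclusion and future work

The corrected regret theorem follows from counting cuts and bounding the errors between them. We have not optimised the constant in (4). The term $2^\epsilon$ in (5) appears because we use the privacy noise to end repeated pulls, and it would be interesting to remove it. TD also remark that their theorem extends to a second algorithm without a privacy bonus. We make no claim about that algorithm, whose indices need not satisfy (3).

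## Appendix A. Collected proofs

The inequality $\log y\le y^c/(ce)$, with $c=2/3$ and $c=1/3$, gives $\ell(n)\le5n$ and $\ell(n)\le9\sqrt n$. The first bound implies
$$0\le\partial_tw(t,n)\le\frac{1+20/\epsilon}{t}\qquad(t\ge2).\tag{6}$$

### A.1 Proof of Lemma 4

Fix $a$ and $n$, and let $k=\lfloor\log_2n\rfloor$. The Laplace terms in $W_a(n)$ have scales $b_i$ with
$$\sum_i b_i^2\le\frac{4(k+1+k^3)}{\epsilon^2}\le\frac{\ell(n)^2}{2\epsilon^2},$$
because $3\log 2n\ge2(k+1)$. For $\lambda=\pm\epsilon/\ell(n)$ it follows that
$$\mathbb Ee^{\lambda W_a(n)}=\prod_i(1-\lambda^2b_i^2)^{-1}\le2.$$
By Markov's inequality the noise condition fails with probability at most $4t^{-4}$. By Fact 1 the sample-mean condition fails with probability at most $2t^{-4}$. Summing over $a$, $n<t$ and $t>N$ gives at most $6N\sum_{t>N}t^{-3}\le3/N$. ■

### A.2 Proof of Lemma 5

Let $K=\sum_{\text{pairs}}L(\Delta_{ja})$. At most $2K$ rounds satisfy (C2).

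By (3), a level can change between accurate rounds only if the statement $U_a\ge\mu_j$ changes truth value for some pair. That statement can hold only while $n_a\le L(\Delta_{ja})$, and once true it stays true until $a$ is pulled. Along the accurate rounds it therefore holds on at most $L(\Delta_{ja})$ runs and changes at most $2L(\Delta_{ja})$ times. With Lemma 4, the expected number of cuts is at most $3+2K+(1+2K)\le5K$.

For the other term of $K_q$, we count by arms. Put $L=L(\Delta)$. At most $NL$ rounds satisfy (C2). As above, a level change of arm $a$ must start from $n_a\le L$, so at most $L$ changes involve a pull of $a$. While $n_a$ is fixed, $k$ changes require $U_a$ to rise by at least $(k-1)\Delta$. By (6), the remaining changes thus number at most
$$L+(1+20/\epsilon)\frac{\log T}\Delta\le2L.$$
The last step holds because $2w(T,L+1)<\Delta$ makes $L+1$ exceed both $8\log T/\Delta$ and $40\log T/(\epsilon\Delta)$. The expected number of cuts is at most $3+NL+(1+3NL)\le5NL$. ■

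### A.3 Proof of Lemma 6

**Errors force repeats.** Levels are constant during the stretch. So is the level $\beta(s)$ of the arm ranked $s$, since it is the $s$-th smallest level. The function $\beta$ is nondecreasing, and $\beta(s)\le s$ by (3). Let $B_j$ be the interval of targets $s\le M$ with $\beta(s)=j$.

An arm $a$ pulled at level $j\le q$ has mean exactly $\mu_j$. Indeed, by (3), a larger mean would give it a smaller level, and a smaller mean would trigger (C2). An arm at level $q+1$ has mean below $\mu_q$. So the $q$-errors occur exactly at the targets in the symmetric difference of $B_q$ and $\{q\}$.

If $|B_j|\le1$ for all $j\le q$, then $\beta(s)=s$ for $s\le q$ and there are no $q$-errors. Otherwise take the largest $j\le q$ with $|B_j|\ge2$. As $j\le\min B_j<M$, arm $j$ is the only arm with mean $\mu_j$, and it is pulled exactly at the targets in $B_j$.

Let $P$ be the number of pulls of $j$ in the stretch. Targets cycle, so each occurs at most $P+1$ times. Either $j=q$ or $|B_q|\le1$, and in both cases there are at most $2(P+1)$ $q$-errors.

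**Large noise increments stop repeats.** Put $\gamma=3+20/\epsilon$. Call pull number $n+1$ of arm $j$ *lucky* if $W_j(n+1)-W_j(n)>\gamma$, and suppose such a pull occurs at a round $t$ of the stretch. Since (C2) fails for the pair $(j,j+1)$, (3) gives $U_j(t)\le2$. Since $nw(t,n)$ increases in both variables,
$$(n+1)U_j(t+1)>nU_j(t)+\gamma\ge(n+1)U_j(t)+1+20/\epsilon.$$
As $n+1\le t$, (6) shows that $U_j$ rises by more than any other index. Arm $j$ therefore cannot slip to a worse rank.

If the target $s$ at round $t$ is not $\max B_j$, the stretch must end at $t$, since continuing would require $j$ to have rank $s+1$. Two successive pulls of $j$ cannot both have target $\max B_j$. So after two successive lucky pulls, the stretch contains no further pull of $j$.

**Two lucky pulls come soon.** Let $n_0$ be the number of pulls of $j$ before the stretch. Both $j$ and $n_0$ are determined by the history, and the variables $Z_j(n)$ with $n>n_0$ are independent of it. We may assume $n_0>2^{\epsilon+8}$, since otherwise (C2) forces $P=0$.

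For each multiple $m\ge n_0$ of $4$, consider the event
$$Z_j(m+1)\le0,\qquad Z_j(m+2)>\gamma,\qquad Z_j(m+3)>\gamma.$$
We have $(m+1)^-=(m+2)^-=m$ and $(m+3)^-=m+2$, so this event makes pulls $m+2$ and $m+3$ lucky. These events are independent. The three variables have scale $2k/\epsilon$ with $k=\lfloor\log_2m\rfloor\ge\epsilon+7$, so each event has probability
$$\tfrac18e^{-(3\epsilon+20)/k}\ge\tfrac18e^{-3}.$$
If the $G$-th event is the first to occur, then $P\le4G+2$ and $\mathbb EG\le8e^3$. The expected number of $q$-errors is thus at most $8\,\mathbb EG+6<1292$. ■

### A.4 Proof of Theorem 7

Every stretch directly follows a cut, and whether a stretch starts at round $t$ is determined before the pull in that round. Summing Lemma 6 over starting times and adding the cuts themselves, each player makes at most $1293\cdot5K_q=6465K_q$ expected $q$-errors.

If nobody makes a $q$-error in a round $t>N$, the player with target $q$ is alone on an arm of mean $\mu_q$. Otherwise that player falls short of $\mu_q$ by at most $\mu_q$. These rounds therefore contribute at most $6465M\sum_q\mu_qK_q$ to the regret. In the first $N$ rounds each player pulls each arm once without collisions, which contributes at most
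$$\sum_{q\le M}\sum_a(\mu_q-\mu_a)\le\sum_{q\le M}\mu_qK_q.$$
This proves (4).

Finally, $2w(T,n)\ge d$ requires one of the two terms of $w$ to be at least $d/4$. So either $n\le32\log T/d^2$ or $n\le16x\ell(n)$. In the second case, $\ell(n)\le9\sqrt n$ gives $n\le(144x)^2$. Substituting this into $\ell$ gives $n=O(x\log^{3/2}(2+x))$, which proves (5). ■
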